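# On the Spike Complexity of Computation with Piecewise Constant Pulses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many spikes a fixed, noise-free network of spiking neurons with piecewise constant pulses needs for arithmetic on firing times.

Maass and Ruf characterized these networks by a weak random access machine and deduced that they cannot add with a bounded number of spikes. Their results do not give the cost of a prescribed accuracy $\varepsilon$.

Suppose that the time constants of the network are integer combinations of $1,\beta_1,\dots,\beta_k$, with $\beta_1$ irrational. Let $C(\varepsilon)$ be the least $T$ such that the combinations with coefficients bounded by $T$ are $\varepsilon$-dense modulo 1. We prove that the optimal number of spikes is $C(\varepsilon)$, up to constant factors in the count and in $\varepsilon$. This holds for every such $\beta$ and every $C^1$ function on the unit cube that is computable simultaneously in linear space and polynomial time, apart from the functions $c$, $c\pm x_i$ and $c+x_i-x_j$. In particular, addition and multiplication both cost $\varepsilon^{-1/k+o(1)}$ spikes for almost all $\beta$, and $\Theta(\varepsilon^{-1/k})$ spikes for an explicit $\beta$. We also show that, on online input, networks with polynomially many spikes decide exactly the languages in one-way logarithmic space with logarithmic prefix advice.

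## 1 Introduction

A network of spiking neurons (SNN) can represent a real number by the time between two spikes, and the natural cost of a computation is the number of spikes that it uses. How cheaply such numbers can be combined depends on the pulses that the neurons exchange. If the pulses have linear segments, a bounded number of spikes suffices for addition and for multiplication by a constant [Maass 96].

Maass and Ruf studied piecewise constant pulses, which are the simplest to produce in hardware [Maass 99]. They proved that networks with such pulses are real-time equivalent to $N^-$-RAMs, which are register machines that copy and compare real numbers but add only constants (their Theorem 3.3). They concluded that addition is impossible with a bounded number of spikes (their Theorem 3.5). They also showed that a language decided with polynomially many spikes has finite automata of polynomial size for its initial segments (their Theorem 4.3). We know of no later sharpening of these results. A survey of the area is [Šíma 03]. Recent quantitative work such as [Neuman 24] and [Hundrieser 25] concerns other neuron models and feedforward networks whose size grows with the task.

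In this article we replace the statement that the cost of addition is unbounded by its order of growth. The network is fixed and noise-free, and it receives the required accuracy $\varepsilon$ as an input. The cost is governed by the additive group in which the delays, pulse lengths and other time constants lie. If this group is generated by $1,\beta_1,\dots,\beta_k$, with $\beta_1$ irrational, and $C$ is its covering function, then some network adds with $K\,C(\varepsilon/K)$ spikes, and every network needs $C(K\varepsilon)/K$ spikes for small $\varepsilon$. Here $K$ is a constant that depends on the network. The same bounds hold for multiplication, and for every Lipschitz function that is nontrivial in the sense of Definition 2.4 and computable simultaneously in linear space and polynomial time (Theorem 3.8). No further Diophantine condition is imposed on $\beta$, and $\beta$ need not be computable.

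It follows that no fixed network of this type adds with $\varepsilon^{-o(1)}$ spikes, whereas for every $\delta>0$ some network adds with $O(\varepsilon^{-\delta})$ spikes. Each further independent time constant, suitably chosen, strictly lowers the exponent.

Our lower bound extends the decision tree argument of [Maass 99]. The main work is the upper bound. The network measures its inputs against ever smaller combinations of its delays. This is the vernier principle of time-to-digital converters (see e.g. [Liscidini 09]), but three obstacles arise when a single finite network has to be optimal at all accuracies. First, there are about $\log(1/\varepsilon)$ scales, and a packing argument is needed to show that all of them together cost only a constant times the most expensive one. Second, the combinations cannot be stored in advance, so the network finds them by lattice reduction. Third, lattice reduction needs the digits of $\beta$, so the network has to measure its own delays as it proceeds. A related idea, the recovery of the unknown base of an analog-to-digital converter from its output, appears in [Daubechies 06] and [Ward 08].

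We also obtain characterizations in which real registers no longer occur. For online input, $T\ge n$ spikes correspond to time $T$ and space $O(\log T)$ on a Turing machine with advice, up to a factor $T^\delta$ with $\delta>0$ arbitrary. This identifies the languages that are decided with polynomially many spikes, and it shows that the necessary condition of Maass and Ruf is not sufficient.

Section 2 fixes the models. Section 3 treats analog computations and contains the main result. Section 4 gives the characterizations by Turing machines.

## 2 Definitions and Conventions

We use the model of [Maass 99]. Response functions are written $\psi$, since $\varepsilon$ denotes the accuracy.

**Definition 2.1 (Restricted SNN)** *A restricted SNN is a finite directed graph of neurons, with designated input and output neurons and the following data.*

- *Each edge $\langle u',u\rangle$ has a weight $\omega_{u',u}\ge0$ and a response function $\psi_{u',u}$. This is a right-continuous step function with finitely many steps. It vanishes outside an interval $[\Delta,\Delta+\sigma)$, on which it is either positive (an EPSP) or negative (an IPSP). The delay $\Delta$ lies in a fixed interval $[\Delta_{min},\Delta_{max}]$ with $0<\Delta_{min}<\Delta_{max}$.*
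- *Each non-input neuron $u$ has a threshold function $\Theta_u\ge\Theta_u(0)>0$. It is infinite on an interval $(0,\tau_{ref})$, the absolute refractory period, and it equals $\Theta_u(0)$ from some time $\tau_{end}$ on. In between it consists of finitely many monotone and continuous pieces.*

*The potential of $u$ is $P_u(t)=\sum\omega_{u',u}\psi_{u',u}(t-s)$, summed over the edges $\langle u',u\rangle$ and the firing times $s<t$ of $u'$. The neuron fires first at $\inf\{t:P_u(t)\ge\Theta_u(0)\}$. After a spike at time $s$ it fires next at $\inf\{t>s:P_u(t)\ge\Theta_u(t-s)\}$.*

A reference input neuron fires at time 0. An *analog input* $x_i\in[0,1]$ is a single spike of the $i$th input neuron at time $x_i$, and we put $x_0=0$. The *analog output* is the difference between the first firing times of two output neurons.

For *online input* there is a prompt neuron, and there are three input neurons for the symbols 0, 1 and an end marker. One time unit after each prompt, the neuron of the next symbol fires. Yes/no answers are given by two designated neurons. In all cases the *cost* is the number of spikes up to the moment at which the output is complete.

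Only boundedly many pulses are active at any time, so each potential $P_u$ ranges over a finite set. For each of its values $p$, the set $\{t>0:\Theta_u(t)\le p\}$ is a finite union of intervals. The finite endpoints of these intervals and the jump points of the response functions are the *time constants* of the network.

Throughout, $\beta=(\beta_1,\dots,\beta_k)\in(0,1)^k$, and $\beta_1$ is irrational. For $v=(v_0,\dots,v_k)\in\mathbf Z^{k+1}$ and $b\in\mathbf R^k$ we write

$$\ell_b(v)=v_0+v_1b_1+\dots+v_kb_k,\qquad \ell=\ell_\beta,\qquad |v|=\max_{1\le i\le k}|v_i| .$$

The coordinate $v_0$ does not enter $|v|$, but $|v_0|\le|\ell(v)|+k|v|$. Let $\Lambda=\ell(\mathbf Z^{k+1})$ and $\Lambda_T=\{\ell(v):|v|\le T\}$. The group $\Lambda$ is dense in $\mathbf R$, and each $\Lambda_T$ is invariant under integer shifts.

**Definition 2.2 ($\beta$-SNN, covering function)** *A $\beta$-SNN is a restricted SNN whose time constants lie in $\Lambda$. The covering function $C(\varepsilon)$ is the least integer $T\ge1$ such that every real number is within $\varepsilon$ of $\Lambda_T$.*

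Every restricted SNN is a $\beta$-SNN for some $\beta$. The function $C$ is finite and nonincreasing. Since $\Lambda_T$ has at most $(3T)^k$ points modulo 1,

$$C(\varepsilon)\ge\tfrac13(2\varepsilon)^{-1/k}. \tag{1}$$

**Definition 2.3 ($\beta$-RAM)** *A $\beta$-RAM has finitely many registers $R_0,R_1,\dots$, whose contents stay in a bounded interval $[-B,B]$. Registers that receive no input start at 0, and $R_0$ is always 0. The program consists of finitely many assignments $R_i:=R_j+\lambda$ with constants $\lambda\in\Lambda$, branches on tests $R_i\ge R_j$, and halting instructions. The analog output is the difference of two designated registers. For online input there is also an instruction that reads the next symbol and branches on it. Each instruction costs one step.*

Up to notation, this is an $N^-$-RAM of [Maass 99] with constants in $\Lambda$. A simulation is *real-time* if it spends a bounded number of steps or spikes on each simulated step or spike.

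Let $e_1,\dots,e_d$ be the unit vectors of $\mathbf R^d$, let $e_0=0$, and let $\mathcal D=\{e_i-e_j:0\le i,j\le d\}$.

**Definition 2.4** *Let $f:[0,1]^d\to\mathbf R$ be Lipschitz.*

- *A network approximates $f$ with $S(\varepsilon)$ spikes if, on all analog inputs $(x,\varepsilon)\in[0,1]^d\times(0,1/2]$, its output is within $\varepsilon$ of $f(x)$ and its cost is at most $S(\varepsilon)$.*
- *$E_f$ is the set of interior points at which $f$ is differentiable with gradient outside $\mathcal D$. We call $f$ nontrivial if $E_f$ has positive Lebesgue measure.*
- *For $a>0$, we call $f$ $a$-computable if a Turing machine, given $n$ and a point $x$ whose coordinates are multiples of $2^{-n}$, finds a dyadic rational within $2^{-n}$ of $f(x)$ in space $O(n)$ and time $O(2^{an})$.*

A continuous gradient with values in the finite set $\mathcal D$ is constant. Hence a $C^1$ function is nontrivial unless it has the form $x_i-x_j+c$ with $0\le i,j\le d$. Some such exception is necessary, since $x_i-x_j$ is already a difference of two firing times. The functions $x_1+x_2$, $2x_1$ and $x_1x_2$ are $a$-computable for every $a>0$, and for them $E_f$ has measure 1.

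## 3 The Spike Complexity of Restricted SNNs for Analog Computations

We first need a form of the equivalence in [Maass 99] that preserves the group $\Lambda$. The *shape* of a response function is that function shifted so that it starts at 0.

**Theorem 3.1** *For every $\beta$, the $\beta$-SNNs and the $\beta$-RAMs are real-time equivalent, both for analog input with output from a bounded range and for online input. The simulating network can be built from any EPSP shape, IPSP shape and piecewise constant threshold function with jump points in $\Lambda$, provided that the EPSP is not longer than the absolute refractory period.*

**Proof** The simulation of a network is that of Maass and Ruf, and we only have to follow the constants. Let $A\subset\Lambda$ consist of 0 and the time constants. Let $H\ge1$ be an integer larger than all of these and all $\tau_{end}$. The machine stores the time $t$ of the latest spike, the boundedly many spike times in $(t-H,t]$, and the times of pending input spikes. Its finite control records which neurons they belong to.

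Suppose that no further spike occurs. The points $s+\tau$, with $s$ stored and $\tau\in A$, cut $(t,\infty)$ into boundedly many points and open intervals. On each of these, the firing condition of each neuron has a constant truth value, which is determined by the order of the points. This gives each neuron at most one candidate firing time, of the form $s+\tau$. Since delays are positive, the earliest of the candidates and pending inputs is the true time of the next spike. It is found, together with the neurons that fire, by boundedly many instructions with constants in $\Lambda$.

Whenever $t>H$, the machine subtracts $H$ from all stored times. The time of the earlier output spike is kept and shifted likewise. If it becomes too old for the output to lie in the prescribed range, the machine stops without output. Thus all registers stay bounded.

For the converse, give each excitatory edge a weight for which the first step of the EPSP reaches the resting threshold. A neuron at rest that receives one EPSP fires at its onset. It fires only once, because the EPSP ends within the refractory period.

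Every sufficiently large $\lambda\in\Lambda$, say $\lambda\ge D_0$, is a sum of at least two admissible delays from $\Lambda$. Indeed, choose $n\ge2$ with $\Delta_{min}<\lambda/n<\Delta_{max}$, and take $n-1$ copies of an element of $\Lambda$ close to $\lambda/n$, together with the remainder. A chain of new neurons therefore gives a *line of length $\lambda$*: a spike of its source at time $s$ causes an EPSP at its target with onset $s+\lambda$.

Fix an integer $D>\max(D_0,2B)$. A *veto* consists of several parallel lines that end in inhibitory edges. Their lengths are $D,D+\sigma,D+2\sigma,\dots$, where $\sigma$ is the length of the IPSP. With enough lines and large weights, a spike of the source at time $s$ cancels any single EPSP with onset in $[s+D,s+3D]$. An EPSP with onset before $s+D$ still causes a spike.

For each instruction $q$ and each register $R_l$ we use a neuron $(q,l)$. Step $t=0,1,\dots$ is simulated in a round with base time $\theta=D+t\Pi$, where $\Pi$ is a large integer. If $q$ is the current instruction, each $(q,l)$ fires once, at time $\theta+R_l$, and the neurons $(q',l)$ with $q'\ne q$ are silent in this round. Lines of length $D$ from the input and reference neurons start round 0.

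*Assignment $R_i:=R_j+\lambda$ with successor $q'$.* A line of length $\Pi+\lambda$ leads from $(q,j)$ to $(q',i)$. For $l\ne i$, a line of length $\Pi$ leads from $(q,l)$ to $(q',l)$.

*Test $R_i\ge R_j$.* As in [Maass 99], an EPSP races against an IPSP. A neuron $g$ receives a line of length $D$ from $(q,i)$ and a veto from $(q,j)$. It fires, at time $\theta+D+R_i$, iff $R_i<R_j$. For each $l$, a neuron $g'_l$ receives a line of length $3D$ from $(q,l)$ and a veto from $g$. Since $D>2B$, it fires, at time $\theta+3D+R_l$, iff $R_i\ge R_j$. A neuron $g''_l$ receives a line of length $5D$ from $(q,l)$ and a veto from $g'_0$. It fires, at time $\theta+5D+R_l$, iff $R_i<R_j$. Lines of lengths $\Pi-3D$ and $\Pi-5D$ lead from $g'_l$ and $g''_l$ to the two successors.

*Read.* A line of length $D$ leads from $(q,0)$ to the prompt neuron. For each symbol and each $l$, a neuron receives a line of length $3D+1$ from $(q,l)$ and vetoes from the input neurons of the other two symbols. A line of length $\Pi-3D-1$ leads from it to the successor for that symbol.

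The neurons of the halting instructions serve as output neurons. For large $\Pi$, all lengths are at least $D_0$, and every neuron returns to rest between its uses in different rounds. Each round has boundedly many spikes, and all time constants lie in $\Lambda$. ■

We turn to the lower bound. The following lemma says that if $\Lambda_{4mT}$ has one large gap, then most points are far from $\Lambda_T$. It is a standard sumset argument, in the spirit of the transference theorems in [Cassels 57, Chapter V].

**Lemma 3.2** *Let $m,T\ge1$ be integers and $\rho>0$. Let $U\subseteq\mathbf R/\mathbf Z$ be the set of points within $\rho$ of $\Lambda_T$. If $U$ has measure greater than $1/m$, then $C(4m\rho)\le4mT$.*

**Proof** The set $V=U-U$ is a symmetric neighborhood of 0, so every point of the circle is a finite sum of elements of $V$. Suppose that some point needs more than $2m$ summands, and let $y_j$ be the sum of the first $j$ terms of a shortest representation. By minimality, no two of $y_0,y_2,\dots,y_{2m}$ differ by an element of $V$. Then the $m+1$ sets $y_{2j}+U$ are disjoint, which is impossible. Hence every point is a sum of at most $2m$ elements of $V$, and so lies within $4m\rho$ of $\Lambda_{4mT}$. ■

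Fix a $\beta$-SNN, a bounded output range, and the simulating $\beta$-RAM. Along any path of the program, each register holds an input or 0, plus a constant from $\Lambda$. Hence there is an integer $c$ with the following property. In the $O(T)$ steps that suffice to simulate $T$ spikes, every test that depends on $x$ compares an element of $\Lambda_{cT}$ with one of the *test functions*

$$x_j-x_i\quad(0\le i<j\le d),\qquad x_j-\varepsilon\quad(1\le j\le d).$$

There are at most $(d+1)^2$ test functions. For fixed $\varepsilon$, call a cube *$T$-clean* if no test function takes a value in $\Lambda_{cT}$ on it. During these steps the machine follows the same path for all points of a $T$-clean cube. So all outputs in the given range that are produced on the cube at cost at most $T$ agree with one affine function whose gradient lies in $\mathcal D$. Likewise, all yes/no answers given there at cost at most $T$ agree.

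**Theorem 3.3** *Let $f$ be Lipschitz, let $\mathcal N$ be a $\beta$-SNN, and let $p>0$. There is a constant $K$ such that the following holds for all sufficiently small $\varepsilon$. The points $x\in E_f$ for which $\mathcal N$, on input $(x,\varepsilon)$, outputs a value within $\varepsilon$ of $f(x)$ at cost at most $C(K\varepsilon)/K$ form a set of measure at most $p$.*

**Proof** Take an output range that contains all numbers within 1 of a value of $f$. Distances in $\mathbf R^d$ refer to the maximum norm.

Choose $\alpha>0$ such that the points of $E_f$ with gradient within $\alpha$ of $\mathcal D$ have measure at most $p/4$. Put $M=24/(\alpha p)$. Choose $r>0$ such that all $x\in E_f$ outside a further set of measure $p/4$ satisfy

$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\|y-x\|/M\qquad\text{whenever }\|y-x\|\le r .$$

Let $E'$ be what remains of $E_f$ after both sets are removed. Put $m=\lceil4(d+1)^2/p\rceil$, fix $K>\max(4mc,16mM)$, and let $T=\lfloor C(K\varepsilon)/K\rfloor$. For small $\varepsilon$ we have $T\ge1$, and we can divide $[0,1]^d$ into congruent cubes whose side lies in $[M\varepsilon,2M\varepsilon]$ and is at most $r$.

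If a cube is not $T$-clean, then some test function is within $\rho=4M\varepsilon$ of $\Lambda_{cT}$ throughout the cube. Each test function is uniformly distributed modulo 1 on $[0,1]^d$. Since $4mcT<C(K\varepsilon)\le C(4m\rho)$, Lemma 3.2 shows that these cubes have total measure at most $(d+1)^2/m\le p/4$.

Now consider a $T$-clean cube that contains a point $x\in E'$. If any output is produced on it at cost at most $T$, let $g$ be the affine function that gives these outputs. On the cube, $f$ is within $2\varepsilon$ of its linearization at $x$. Hence every point $y$ of the cube at which $\mathcal N$ succeeds satisfies

$$|(\nabla f(x)-\nabla g)\cdot y-\text{const}|\le3\varepsilon .$$

Some coordinate of $\nabla f(x)-\nabla g$ has absolute value at least $\alpha$. So these points fill at most the fraction $6\varepsilon/(\alpha M\varepsilon)=p/4$ of the cube. The four contributions add up to at most $p$. ■

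The upper bound needs three lemmas. For $j\ge1$ let

$$c_j=\min\{|v|:2^{-j-1}\le\ell(v)\le2^{-j}\}\ \ge1 .$$

This is the cost of one move at scale $2^{-j}$. The first lemma bounds the total cost of all scales. Its proof resembles the pigeonhole proof that best Diophantine approximations grow geometrically [Lagarias 82].

**Lemma 3.4** *For every $\beta$ and every $J$, we have $c_1+\dots+c_J\le4\cdot9^k\,C(2^{-J-2})$.*

**Proof** Put $S_0=C(2^{-J-2})$. Approximating the midpoint of $[2^{-j-1},2^{-j}]$ shows that $c_j\le S_0$ for $j\le J$. Let $v^{(j)}$ attain $c_j$. If $j'\ge j+2$, then

$$2^{-j-2}\le\ell(v^{(j)}-v^{(j')})\le2^{-j}.$$

So this difference or its double is admissible in the definition of $c_j$, and $c_j\le2|v^{(j)}-v^{(j')}|$.

Consider the indices $j$ of one parity with $S/2<c_j\le S$. The last $k$ coordinates of their vectors are points of $[-S,S]^k$ at mutual distances greater than $S/4$. The cubes of side $S/4$ around them are disjoint and lie in a cube of side $9S/4$. So there are at most $9^k$ such indices. Summing over both parities and over $S=S_0,S_0/2,S_0/4,\dots$ gives the claim. ■

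The next lemma finds nearly optimal moves from rational data. We use the following result of [Lenstra 82, Propositions 1.6 and 1.26]. From a basis of a full lattice in $\mathbf Q^r$, the LLL algorithm computes a basis whose Euclidean lengths have product at most $2^{r(r-1)/4}$ times the determinant of the lattice. For fixed $r$ it takes polynomial time, and it stores boundedly many integers whose length is linear in that of the input.

**Lemma 3.5** *There are a power of two $\kappa=\kappa(k)$ and a Turing machine, working in linear space and polynomial time, with the following behavior. Given $b\in\mathbf Q^k$, a rational $\eta>0$ and an integer $t\ge1$, it either fails or returns $w\in\mathbf Z^{k+1}$ with*

$$|w|\le\kappa t,\qquad \eta\le\ell_b(w)\le\kappa\eta .$$

*It does not fail if some $v$ satisfies $|v|\le t$ and $\eta\le\ell_b(v)\le5\eta$.*

**Proof** Let $r=k+1$ and $\gamma=2^{r(r-1)/4}$, and take $\kappa\ge r\gamma(k+5)$. Put

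$$\varphi(v)=(\ell_b(v)/\eta,\ v_1/t,\dots,v_k/t).$$

The machine computes a reduced basis $z_1,\dots,z_r$ of $\varphi(\mathbf Z^r)$. Let $\zeta_i$ be the first coordinate of $z_i$. For each $i$ with $\zeta_i\ne0$ the machine tests the two vectors $\varphi^{-1}(\pm\lceil1/|\zeta_i|\rceil z_i)$. It returns the first one that meets the required bounds, and fails if there is none.

Suppose that $v$ exists, and write $\varphi(v)=\sum n_iz_i$ with integers $n_i$. Cramer's rule and Hadamard's inequality give

$$|n_i|\,\|z_i\|_2\le\gamma\|\varphi(v)\|_2\le\gamma(k+5).$$

The first coordinate of $\varphi(v)$ is at least 1, so $|n_i\zeta_i|\ge1/r$ for some $i$. For this $i$ we have $\lceil1/|\zeta_i|\rceil\le r|n_i|$. Thus one of $\pm\lceil1/|\zeta_i|\rceil z_i$ has first coordinate at least 1 and length at most $\kappa$, and it passes the test. ■

The third lemma collects programming tools. Part (a) is from [Maass 99, Corollary 4.2]. Part (b) uses standard counter machine techniques (compare [Fischer 68]).

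**Lemma 3.6** *A $\beta$-RAM can do the following.*

*(a) It can maintain any fixed number of integer counters, at cost $O(1)$ per increment, decrement or test for zero.*

*(b) For any fixed Turing machine and $\delta>0$, it can simulate each step at cost $O(2^{\delta S})$, where $S$ is the number of tape cells visited so far. Moving an integer $n$ between a counter and binary notation on the tape costs $O(|n|+1)$ steps plus $O(\log(|n|+2))$ tape steps.*

*(c) Given $v$ in counters, it can add $\ell(v)$ to a register in $O(|v|+1)$ steps, provided that the old and the new content lie in a fixed bounded interval.*

**Proof** (a) Keep the sign of $n$ in the finite control, and store the fractional part of $|n|\beta_1$. It is zero only for $n=0$.

(b) Represent each tape by two stacks, whose symbols are nonzero digits in some base $g$. Distribute the symbols of each stack cyclically over $p$ counters, and keep the height of the stack modulo $p$ in the finite control. Each counter holds at most $\lceil S/p\rceil$ digits. A push or pop multiplies or divides one counter by $g$, which takes $O(g^{S/p})$ steps with an auxiliary counter. Choose $p\ge(\log_2g)/\delta$. Conversions are done by repeated doubling or halving, and their costs form a geometric series.

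(c) The number $\ell(v)$ is a sum of $O(|v|+1)$ terms $\pm1,\pm\beta_i$. While terms of both signs remain, add a negative term if the register is positive, and a positive term otherwise. Afterwards the register moves monotonically to its final value. So it stays bounded. ■

**Theorem 3.7** *Let $f$ be Lipschitz and $a$-computable, and let $\delta>0$. There is a constant $K$, depending only on $f$ and $k$, such that for every $\beta$ some $\beta$-SNN approximates $f$ with*

$$O\big(C(\varepsilon/K)+\varepsilon^{-a-\delta}\big)$$

*spikes. The error is in fact at most $\varepsilon/2$, and rectangular pulses suffice.*

**Proof** By Theorem 3.1 it suffices to construct a $\beta$-RAM. The machine keeps copies of its inputs and does all rational arithmetic on a simulated Turing tape. It runs *trials* with budgets $T=1,2,4,\dots$ until one succeeds. The successful trial yields a digital approximation of $x$. The machine then evaluates $f$ and converts the value into a register content.

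*The invariant of a trial.* Put $j_0=\log_2\kappa$ and $Q=32k\kappa^2T$. The trial measures the $d+k$ numbers

$$x_1,\dots,x_d,\ Q\beta_1,\dots,Q\beta_k .$$

For each such number $y$ it keeps a vector $N_y\in\mathbf Z^{k+1}$ on the tape and a remainder $\rho_y$ in a register. Initially $N_y=(\lfloor y\rfloor,0,\dots,0)$, and $\rho_y$ is the fractional part of $y$. For $y=Q\beta_i$ these are obtained by adding $\beta_i$ modulo 1 a total of $Q$ times and counting the carries.

The trial proceeds in stages $j=j_0+1,j_0+2,\dots$. Stage $j$ uses up an amount $t_j$ of the budget. After stage $j$ we will have

$$y=\ell(N_y)+\rho_y,\qquad 0\le\rho_y<\kappa2^{-j},\qquad |N_y|\le16\kappa^2\sum_{j_0<i\le j}t_i\le16\kappa^2T=\frac Q{2k}. \tag{2}$$

For $j=j_0$ this holds by the initialization.

*Calibration.* Suppose that (2) holds for $j$. Let $b^{(j)}\in\mathbf Q^k$ be the solution $b$ of the linear system

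$$Qb_i=\ell_b(N_{Q\beta_i})\qquad(1\le i\le k).$$

By (2) its matrix is strictly diagonally dominant, so the solution exists and is unique. Subtracting these equations from $Q\beta_i=\ell(N_{Q\beta_i})+\rho_{Q\beta_i}$ gives

$$Q\|\beta-b^{(j)}\|_\infty\le\tfrac Q2\|\beta-b^{(j)}\|_\infty+\kappa2^{-j}.$$

Hence $\|\beta-b^{(j)}\|_\infty\le2\kappa2^{-j}/Q$, and for every $v$

$$|\ell_{b^{(j)}}(v)-\ell(v)|\le\frac{|v|}{16\kappa T}\,2^{-j}. \tag{3}$$

*Stage $j$.* Compute $b=b^{(j-1)}$ and put $\eta=2^{-j-2}$. By (3), $\ell_b(v)$ and $\ell(v)$ differ by at most $\eta/2$ whenever $|v|\le\kappa T$.

Run the machine of Lemma 3.5 with $t=1,2,4,\dots,T$. Let $t_j$ be the first value for which it does not fail, and let $w_j$ be the vector returned. Abort the trial if there is no such value, or if $\sum_{j_0<i\le j}t_i>T$.

A call with $c_j\le t\le T$ cannot fail. Indeed, a vector $v$ attaining $c_j$ has $\ell(v)\in[2\eta,4\eta]$, and therefore $\ell_b(v)\in[\eta,5\eta]$. The true value $s_j=\ell(w_j)$ lies in $[\eta/2,(\kappa+\frac12)\eta]$. Thus

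$$t_j<2c_j,\qquad |w_j|\le\kappa t_j,\qquad 2^{-j-3}\le s_j\le\kappa2^{-j-1}. \tag{4}$$

Write $s_j$ into a register, using Lemma 3.6(c). For each $y$, as long as $\rho_y\ge s_j$, subtract $\ell(w_j)$ from $\rho_y$ by Lemma 3.6(c) and add $w_j$ to $N_y$. Before the stage we had $\rho_y<2\kappa2^{-j}$, so this happens at most $16\kappa$ times. This proves (2) for $j$. Apart from tape steps, the stage costs $O(t_j)$.

*Termination.* Let $L$ be a Lipschitz constant of $f$ for the maximum norm. Fix an integer $e\ge0$ with

$$\big(L(2\kappa+1)+1+3\kappa\big)\,2^{3-e}\le\tfrac12 . \tag{5}$$

In each stage the machine compares $s_j$ with the input $\varepsilon$. After the first stage with $s_j\le\varepsilon$ it runs $e$ more stages. If it completes them, the trial succeeds. By (4), the last stage $J$ then satisfies $2^{-J}\le2^{3-e}\varepsilon$.

If stage $j$ is begun, then either $j\le j_0+e+1$ or $s_{j-e-1}>\varepsilon$. In both cases $2^{-j-2}>\varepsilon/K$, where $K=2^{e+3}\kappa$. By (4) and Lemma 3.4, a trial with $T\ge8\cdot9^kC(\varepsilon/K)$ is therefore never aborted. So the successful trial has $T=O(C(\varepsilon/K))$ and $2^J=O(1/\varepsilon)$.

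*Cost of a trial.* Suppose that stage $j$ is completed. The same numbers $s_{j_0+1},\dots,s_j$ could be used to reduce an arbitrary $y\in[0,1)$, and (2) would hold for it as well. Hence $C(\kappa2^{-j})\le16\kappa^2T$, and (1) gives $2^j=O(T^k)$. Every trial thus has $O(\log2T)$ stages.

The tape holds only the current $w_j$, the current $b$, the vectors $N_y$, and boundedly many other numbers such as $j$, $T$ and $\sum t_i$. Each of them has $O(\log2T)$ bits. So the tape work of a trial takes space $O(\log2T)$ and $(\log2T)^{O(1)}$ steps. By Lemma 3.6(b), each of these steps can be simulated at cost $O(\sqrt T)$. All remaining work costs $O(Q+\sum t_j)=O(T)$. A trial therefore costs $O(T)$, and all trials together cost $O(C(\varepsilon/K))$.

*Evaluation of $f$.* From now on $T$ is the budget of the successful trial, and $b^*=b^{(J)}$. By (2) and (3),

$$|\ell_{b^*}(N_{x_i})-x_i|\le2\kappa2^{-J}.$$

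Round each $\ell_{b^*}(N_{x_i})$ to the nearest multiple of $2^{-J}$ in $[0,1]$, and run the Turing machine for $f$ with $n=J$. We simulate this machine on counters of its own, at total cost $O(2^{(a+\delta)J})=O(\varepsilon^{-a-\delta})$. It returns a number $\xi$ with $O(J)=O(\log 2T)$ bits such that

$$|\xi-f(x)|\le\big(L(2\kappa+1)+1\big)2^{-J}.$$

*Output.* Keep $b^*$ and $\xi$ on the tape, and repeat the successful trial in order to regenerate the vectors $w_j$. Start with $N=(\lfloor\xi\rfloor,0,\dots,0)$. In stage $j$, add $w_j$ to $N$ as long as $\xi-\ell_{b^*}(N)\ge\ell_{b^*}(w_j)$.

By (3), $\ell_{b^*}(w_j)$ is within $2^{-J-4}$ of $s_j$, so it lies in $[2^{-j-4},\kappa2^{-j}]$. By induction, stage $j$ makes at most $32\kappa$ additions and ends with $0\le\xi-\ell_{b^*}(N)<\kappa2^{-j}$. At the end we have $|N|\le32\kappa^2T$, and (3) yields

$$|\ell(N)-\xi|\le3\kappa2^{-J}.$$

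The machine writes $\ell(N)$ into a register and outputs its difference from $R_0$. This last phase costs $O(T)$. By (5), the output is within $\varepsilon/2$ of $f(x)$. ■

The program in this proof depends on $\beta$ only through the constants $\pm\beta_i$ that it adds. Combining the two bounds gives our main result.

**Theorem 3.8** *Let $\beta\in(0,1)^k$ be arbitrary with $\beta_1$ irrational. Let $f$ be a nontrivial Lipschitz function that is $a$-computable for some $a<1/k$.*

*(a) Some $\beta$-SNN with rectangular pulses approximates $f$ with $K\,C(\varepsilon/K)$ spikes, for a constant $K$.*

*(b) For every $\beta$-SNN that approximates $f$ there is a constant $K$ such that its worst-case cost exceeds $C(K\varepsilon)/K$ for all sufficiently small $\varepsilon$.*

**Proof** For (a), apply Theorem 3.7 with $\delta=1/k-a$ and use (1). For (b), apply Theorem 3.3 with $p$ smaller than the measure of $E_f$. ■

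**Corollary 3.9** *Let $f$ be as in Theorem 3.8, for example $x_1+x_2$, $2x_1$ or $x_1x_2$.*

*(a) For every $\beta$, approximating $f$ by a $\beta$-SNN requires $\Omega(\varepsilon^{-1/k})$ spikes.*

*(b) If $\beta_i=2^{i/(k+1)}-1$ for $1\le i\le k$, then $C(\varepsilon)=O(\varepsilon^{-1/k})$, and $O(\varepsilon^{-1/k})$ spikes suffice.*

*(c) For almost every $\beta$, and for every algebraic $\beta$ with $1,\beta_1,\dots,\beta_k$ linearly independent over $\mathbf Q$, we have $C(\varepsilon)=\varepsilon^{-1/k+o(1)}$, and $\varepsilon^{-1/k+o(1)}$ spikes suffice.*

**Proof** Part (a) follows from (1). For the other parts, suppose that $\delta\ge0$ and $0<\gamma\le1$ satisfy

$$|\ell(v)|\ge\gamma|v|^{-k-\delta}\qquad\text{whenever }|v|\ge1. \tag{6}$$

Then $\Lambda_T$ has $(2T+1)^k$ points modulo 1, at mutual distances at least $2\rho:=\gamma(2T)^{-k-\delta}$. Lemma 3.2 applies with $m=\lceil(2T)^\delta/\gamma\rceil$ and gives $C(4(2T)^{-k})=O(T^{1+\delta})$. Hence $C(\varepsilon)=O(\varepsilon^{-(1+\delta)/k})$.

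In (b), $\ell(v)$ is a nonzero algebraic integer in a field of degree $k+1$, so its norm has absolute value at least 1. If $|\ell(v)|\le1$, its other $k$ conjugates are $O(|v|)$. This gives (6) with $\delta=0$.

In (c), condition (6) holds for every $\delta>0$ with a suitable $\gamma$. For almost all $\beta$ this follows from the Borel–Cantelli lemma, since $\sum|v|^{-k-\delta}$ converges over the nonzero $(v_1,\dots,v_k)$. For algebraic $\beta$ with $1,\beta_1,\dots,\beta_k$ linearly independent, it is the theorem of [Schmidt 70]. ■

The numbers $\beta_i$ can be loaded into registers and treated as further inputs. Hence the upper bound of Theorem 3.8 also holds for every polynomial with coefficients in $\mathbf Q\cup\Lambda$. In particular it holds for multiplication by any constant from $\Lambda$, computable or not. We also obtain a quantitative counterpart of the result on threshold gates in [Maass 99, Corollary 3.6].

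**Corollary 3.10** *Let $h(x)=w\cdot x-\theta$ have coefficients in $\mathbf Q\cup\Lambda$ and a zero in $(0,1)^d$. Assume that $w$ is not a multiple of an element of $\mathcal D$. Then both bounds of Theorem 3.8 hold for the task of finding the sign of $h(x)$ on all inputs $(x,\varepsilon)$ with $|h(x)|\ge\varepsilon$.*

**Proof** For the upper bound, compute $h(x)$ to within $\varepsilon/2$ and compare the result with 0.

For the lower bound, note that $w^\perp$ is not contained in any of the finitely many hyperplanes $(e_i-e_j)^\perp$ with $i\ne j$. So there is a closed segment in $(0,1)^d\cap\{h=0\}$ on which every test function is nonconstant and varies by less than 1. Put $\rho=2\varepsilon/\|w\|_\infty$, let $m$ be a large constant, and suppose that $4mcT<C(4m\rho)$. By Lemma 3.2, each test function is within $\rho$ of $\Lambda_{cT}$ only on a fraction $O(1/m)$ of the segment. Hence some point of the segment is the center of a $T$-clean cube of side $\rho$. For small $\varepsilon$ this cube lies in $[0,1]^d$. It contains a point with $h=\varepsilon$ and a point with $h=-\varepsilon$, and the network cannot answer correctly on both at cost at most $T$. ■

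## 4 The Spike Complexity of Restricted SNNs for Digital Computations

An *online* Turing machine reads its input once, from left to right. A machine *with advice* has an additional read-only tape with one infinite bit sequence, the same for all inputs. The visited cells of this tape count as space. Logarithmic space therefore allows logarithmic prefix advice (compare [Balcázar 98]). We say that $\beta$ is algebraic if all $\beta_i$ are.

**Theorem 4.1** *For every $\beta$-SNN there is a Turing machine with advice that simulates its first $T\ge2$ spikes within the following bounds.*

*(a) On online input the machine is online and uses space $O(\log T)$ and time $T(\log 2T)^{O(1)}$.*

*(b) On analog inputs that are multiples of $2^{-n}$, with output from a bounded range, it uses space $O(n+\log T)$ and time $T(n+\log 2T)^{O(1)}$, and it finds the output to within $2^{-n}$.*

*If $\beta$ is algebraic, no advice is needed.*

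**Proof** Put $n=0$ in case (a). We simulate the $\beta$-RAM of Theorem 3.1. During its first $O(T)$ steps, every register content has the form $2^{-n}\ell(v)$, where all entries of $v$ are $O(2^nT)$. We store $v$ in binary. A test requires the sign of $\ell$ on a vector of the same order of size, and the output is located by $O(n+1)$ further such signs. So it suffices to find the sign of $\ell(v)$ in space $O(\log H)$ and time polynomial in $\log H$, when all entries of $v$ have absolute value at most $H\ge2$.

We replace real weights by small integer weights in the standard way (see [Muroga 71], [Frank 87]). Consider the following system in $y\in\mathbf R^{k+1}$, where $v$ ranges over the integer vectors with entries in $[-H,H]$:

$$v\cdot y\ge1\ \text{ if }\ell(v)>0,\qquad v\cdot y=0\ \text{ if }\ell(v)=0 .$$

A large multiple of $(1,\beta)$ is a solution. The unit vectors occur among the constraints, so the solution polyhedron contains no line and has a vertex. By Cramer's rule, a positive multiple $y_H$ of this vertex has integer entries of absolute value at most $(k+1)!\,H^{k+1}$. Then $v\cdot y_H$ and $\ell(v)$ have the same sign for all these $v$.

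The advice lists the vectors $y_H$ for $H=2^{2^i}$, $i=0,1,\dots$, in a self-delimiting code. Block $i$ has $O(2^i)$ bits. So for every $H$, a sufficient block lies within the first $O(\log H)$ bits.

If $\beta$ is algebraic, clearing denominators and taking norms shows that $\ell(v)$ is zero or has absolute value at least $H^{-O(1)}$. Its sign is then determined by $O(\log H)$ binary digits of the $\beta_i$. Bisection with the minimal polynomials yields these digits within the required bounds. ■

For the converse we store the advice in real parameters, as in [Siegelmann 94]. A restricted SNN pays exponentially for the position of a digit in the method below, so we spread the advice over several time constants.

**Theorem 4.2** *Let $T(n)\ge n+2$ and $\delta>0$. Suppose that an online Turing machine with advice decides a language in time $T(n)$ and space $O(\log T(n))$. Then for some $\beta$, a $\beta$-SNN decides this language with $O(T(n)^{1+\delta})$ spikes. If the machine uses no advice, this holds for every $\beta$. If $T(n)^{O(1)}$ spikes are allowed, one can always take $k=1$.*

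**Proof** Without advice, the claim follows from Lemma 3.6(b) and Theorem 3.1.

With advice, define $\gamma_1,\dots,\gamma_p\in[0,1/2]$ by letting the $m$th ternary digit of $\gamma_i$ be advice bit number $p(m-1)+i$. Choose $\beta$ such that all $\gamma_i$ lie in $\Lambda$. Only the digits 0 and 1 occur, so the $m$th digit of $\gamma_i$ equals $\lfloor3^m\gamma_i\rfloor\bmod3$. It is found by adding $\gamma_i$ modulo 1 a total of $3^m$ times and counting the carries modulo 3.

The position of the advice head is represented by $3^m$ in a counter and by $i$ in the finite control. Within space $S$, moving this head or reading a bit costs $O(3^{S/p})$. Thus Lemma 3.6(b) extends to the given machine with advice, for large $p$ and every $\beta$ with $\gamma_1,\dots,\gamma_p\in\Lambda$. This proves the first claim.

For the last claim take $p=1$. First interleave the advice with a sequence that is not eventually periodic. Then $\gamma_1$ is irrational, and we can take $\beta=(\gamma_1)$. ■

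**Corollary 4.3** *A language is decided by a restricted SNN with polynomially many spikes if and only if an online Turing machine with advice decides it in space $O(\log n)$. For each algebraic $\beta$, the $\beta$-SNNs with polynomially many spikes decide exactly the languages that are decidable online in space $O(\log n)$ without advice.*

**Proof** A halting machine with logarithmic space, with or without advice, has polynomially many configurations and so runs in polynomial time. Now apply Theorems 4.1 and 4.2. ■

This shows that the condition in [Maass 99, Theorem 4.3] is not sufficient. For any $X\subseteq\mathbf N$, consider the language of all words whose length lies in $X$. Its words of length at most $n$ are accepted by a finite automaton with $n+2$ states. But a fixed machine with a fixed logarithmic space bound can realize only polynomially many of the $2^{n+1}$ possible sets $X\cap[0,n]$ as its advice varies. There are countably many machines and bounds. So for a random $X$, with probability 1, no restricted SNN decides this language with polynomially many spikes.

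Finally, the digital simulations determine the exponent of the spike complexity for Lipschitz functions that are too hard for Theorem 3.8. Let $\sigma_\beta(f)$ be the infimum of all $a>0$ such that some $\beta$-SNN approximates $f$ with $O(\varepsilon^{-a})$ spikes. Let $\tau(f)$ be the infimum of all $a>0$ such that $f$ is $a$-computable, and define $\tau^*(f)$ in the same way for machines with advice. The infimum of the empty set is $\infty$.

**Corollary 4.4** *Let $f:[0,1]^d\to\mathbf R$ be Lipschitz.*

*(a) If $f$ is nontrivial, $\beta$ is algebraic, and $1,\beta_1,\dots,\beta_k$ are linearly independent over $\mathbf Q$, then*

$$\sigma_\beta(f)=\max\{1/k,\ \tau(f)\}.$$

*(b) The infimum of $\sigma_\beta(f)$ over all $k$ and $\beta$ equals $\tau^*(f)$.*

**Proof** Apply Theorem 4.1(b) with $n+1$ in place of $n$ and with $\varepsilon=2^{-n-1}$. This gives $\tau^*(f)\le\sigma_\beta(f)$ for all $\beta$, and $\tau(f)\le\sigma_\beta(f)$ for algebraic $\beta$. In (a), Theorem 3.3 and (1) give $\sigma_\beta(f)\ge1/k$. The matching upper bound follows from Theorem 3.7 and the estimate for $C$ in Corollary 3.9(c).

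For (b), let $a>\tau^*(f)$, $\delta>0$ and $k'\ge1$. Let $\beta$ consist of the $k'$ numbers from Corollary 3.9(b), followed by the nonzero numbers $\gamma_i$ that store the advice for $f$ as in Theorem 4.2. Further components can only decrease $C$. The proof of Theorem 3.7, with the extension of Lemma 3.6(b) to advice, gives a network with $O(\varepsilon^{-1/k'}+\varepsilon^{-a-\delta})$ spikes. Now let $k'\to\infty$, $\delta\to0$ and $a\to\tau^*(f)$. ■

## 5 Conclusion

In a noise-free network with piecewise constant pulses, the cost of approximate arithmetic is given by the covering function of the time constants, up to constant factors in the cost and in the accuracy. The same cost applies to all nontrivial Lipschitz functions that are computable simultaneously in linear space and polynomial time, so multiplication is no more expensive than addition. With $k$ time constants besides the unit, the best possible exponent is $1/k$.

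For online language recognition with polynomially many spikes, one irrational time constant already gives the full power of the model. This power is that of one-way logarithmic space with logarithmic prefix advice. All our constructions use exact timing, and we have not treated the effect of noise.
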